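# Hamming Rate-Distortion-Perception Function of Finite-Alphabet Product Sources, with Bounds for Bernoulli Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vippathalla, Badiu and Coon determined the rate-distortion-perception (RDP) function of independent binary variables under Hamming distortion, with perception measured by the sum of the marginal total variation distances. We solve the problem for independent variables on arbitrary finite alphabets, with a general $f$-divergence in place of total variation. The solution is parametric, and for total variation it is a water-filling rule with two levels. We then allow the components to be independent only given a hidden variable $V$. If all conditional probabilities are at least $\eta$, we obtain the exact function up to a distortion of $\eta^3/2$ per component. For binary components, we determine it at every distortion and perception level to within $I(\mathbf X;V)$. This holds both for marginal total variation and for the Hamming–Wasserstein distance between the joint laws. The Wasserstein lower bound fails for ternary components. As an application, we obtain the first-order RDP function of every graphon model under these two measures.

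## I. Introduction

Blau and Michaeli [1] added to rate-distortion theory the requirement that the reconstruction be distributed approximately like the source. For a source $X$, a distortion function $\Delta$ and a discrepancy $d$ between distributions, their RDP function is

$$R(D,P)=\min\{I(X;Y):\ \mathbb E\Delta(X,Y)\le D,\ d(P_X,P_Y)\le P\}.\tag{1}$$

Theis and Wagner [2] showed that, with shared randomness, (1) is the least expected length of a one-shot code up to an additive logarithmic term.

Few instances of (1) have been solved. The Bernoulli source was treated in [1] and Gaussian vectors in [4]. Our starting point is [3, Theorem 2], which covers independent Bernoulli components with a constraint on their marginals. That paper asks for other perception measures and other graph sources. On larger alphabets with Hamming distortion, Erokhin [5] solved the problem without a perception constraint. Distortion and perception without a rate constraint were studied in [6], and iterative algorithms for (1) were given in [7], [8]. See [9], [10] for recent surveys.

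This paper extends [3] in three steps, always under Hamming distortion.

1. Theorem 1 gives the exact function for independent components on any finite alphabets, under a sum of marginal $f$-divergences.
2. Theorem 2 gives the exact function at small distortion for mixtures of such sources whose probabilities are bounded below. It adapts Gray's method [11] of inverting the backward channel.
3. Theorem 3 treats every mixture of Bernoulli vector sources at every $(D,P)$, up to the information between the source and the mixing variable. It covers the measure of [3] and a transport distance between joint laws.

Without a perception constraint, the bounds in Theorem 3 are Gray's conditional rate-distortion bounds [12], which were applied to block models in [13]. Gray's argument does not suffice for a constraint on the joint law, because the reconstruction may imitate the source under the wrong value of the hidden variable. Lemma 3 shows that, for binary components, such imitation costs at least as much rate as it saves. At $P=0$, the resulting bound can also be deduced from the convexity of the Sinkhorn negentropy [15]. Unlike the side information in [14], our hidden variable is given to neither terminal.

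## II. RDP Function of a Discrete Vector Source

Let $\mathbf X=(X_1,\dots,X_n)$ have finite alphabets, and let $\Delta(\mathbf x,\mathbf y)=\sum_i\mathbb 1\{x_i\ne y_i\}$. Logarithms are natural, $h$ is the binary entropy, and $[x]_a^b=\min\{b,\max\{a,x\}\}$.

Let $f$ be a finite convex function on $(0,\infty)$ with $f(1)=0$ and $f>0$ elsewhere, and put $f(0)=f(0+)$. Define

$$d_f(P_{\mathbf X},P_{\mathbf Y})=\sum_iD_f(P_{Y_i}\|P_{X_i}),\qquad D_f(r\|q)=\sum_xq_xf(r_x/q_x).$$

This class includes both directions of relative entropy, $\chi^2$ and squared Hellinger distance. The choice $f(z)=|z-1|/2$ gives the marginal total variation measure of [3], which we call $d_M$. We also use the joint measure

$$d_J(P_{\mathbf X},P_{\mathbf Y})=\min\{\mathbb E\Delta(\mathbf Z,\mathbf Y):\ \mathbf Z\sim P_{\mathbf X}\},$$

where the minimum is over couplings. We have $d_J\ge d_M$, with equality for two product laws. Moreover, $d_J$ vanishes only when $P_{\mathbf X}=P_{\mathbf Y}$.

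### A. Main Results: Independent Components

Consider first one component, whose distribution $q$ is positive on an alphabet of at least two letters. Fix $\alpha>0$ and $\beta\in[0,\infty]$, and set $t=e^\alpha-1$. Let $f_\beta=\beta f$ on $[0,\infty)$, with $0\cdot\infty=0$, and let $f_\beta=\infty$ on $(-\infty,0)$. This is a closed convex function minimized at $1$.

Given $\kappa,\ell>0$, assign to each letter the numbers $u_x>0$ and $r_x\geq 0$ determined by

$$r_x=(1+u_x)\Big(\frac{q_x}{u_x}-\kappa\Big),\qquad \log\frac{1+u_x}{1+\ell}\in\partial f_\beta\Big(\frac{r_x}{q_x}\Big).\tag{2}$$

Whatever the alphabet size, the letters interact only through the two equations

$$\sum_xu_x=t,\qquad\sum_xr_x=1.\tag{3}$$

**Lemma 1.** *Relation (2) has a unique solution, and $\kappa,\ell$ can be chosen so that (3) holds. For any such choice,*

$$\min_yq_y\le\kappa u_x(1+u_x)\le\max_yq_y .\tag{4}$$

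*Among joint laws with $X\sim q$, the unique minimizer of $I(X;Y)+\alpha\mathbb P(X\ne Y)+\beta D_f(P_Y\|q)$ is*

$$\pi^{\alpha,\beta}(x,y)=r_yB(x|y),\qquad B(x|y)=\frac{u_x\,(t^{-1}+\mathbb 1\{x=y\})}{1+u_y}.\tag{5}$$

*Its distortion, perception and rate are*

$$d=\kappa(1+t)-t^{-1},\qquad p=D_f(r\|q),$$

$$I=H(q)+\sum_x\big[q_x\log u_x-r_x\log(1+u_x)\big]-\log(1-e^{-\alpha})-\alpha d.\tag{6}$$

Now let the components be independent, with such distributions $q_1,\dots,q_n$. Write $d_i(\alpha,\beta)$, $p_i(\alpha,\beta)$ and $I_i(\alpha,\beta)$ for the quantities in Lemma 1, and put $D_0=\sum_i(1-\max_xq_i(x))$.

Set $T(0)=0$. For $0<D<D_0$, set

$$T(D)=\sum_ip_i(\alpha,0),\quad\text{where }\sum_id_i(\alpha,0)=D.$$

For $D\ge D_0$, set

$$S(D)=\min\Big\{\sum_iD_f(r_i\|q_i):\ \sum_i\big(1-\langle q_i,r_i\rangle\big)\le D\Big\},$$

where the $r_i$ range over distributions. Either function may be infinite. Following [3], divide the quadrant $D,P\ge0$ into

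$$\mathcal A=\{D<D_0,\ P\ge T(D)\},\qquad\mathcal B=\{D\ge D_0,\ P\ge S(D)\},$$

and the remainder $\mathcal C$.

**Theorem 1.** *For independent components and the measure $d_f$, we have $R(0,P)=H(\mathbf X)$. For $D>0$ the following hold.*

1. *On $\mathcal A$, $R(D,P)=\sum_iI_i(\alpha,0)$, where $\sum_id_i(\alpha,0)=D$.*
2. *On $\mathcal B$, and only there, $R(D,P)=0$.*
3. *On $\mathcal C$, there are $\alpha>0$ and $\beta\in(0,\infty]$ with $\sum_id_i(\alpha,\beta)=D$ and $\sum_ip_i(\alpha,\beta)=P$. For any such pair, $R(D,P)=\sum_iI_i(\alpha,\beta)$.*

*The same formulas hold for any perception measure that is at least $d_f$ and equals $d_f$ when $P_{\mathbf Y}$ is a product law.*

*Proof.* See Sections III-A and III-B. ∎

The last assertion covers $d_J$ and the joint relative entropy $D(P_{\mathbf Y}\|P_{\mathbf X})$.

For total variation and finite $\beta$, relation (2) is solved explicitly. Let $s_x$ be the positive root of $\kappa s(1+s)=q_x$, and define two levels by $1+\ell_\pm=(1+\ell)e^{\pm\beta/2}$. Substitution in (2) verifies that

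$$u_x=\min\Big\{\frac{q_x}\kappa,\ [s_x]_{\ell_-}^{\ell_+}\Big\},\qquad
r_x=\begin{cases}
0,&q_x\le\kappa\ell_-,\\
(1+\ell_-)(q_x/\ell_--\kappa),&q_x>\kappa\ell_-,\ s_x<\ell_-,\\
q_x,&\ell_-\le s_x\le\ell_+,\\
(1+\ell_+)(q_x/\ell_+-\kappa),&s_x>\ell_+.
\end{cases}$$

In order of increasing probability, letters are therefore dropped, under-represented, reproduced with their true frequency, and over-represented. At $\beta=0$ the two levels merge and Erokhin's solution results. The minimum defining $S(D)$ is attained by moving mass to the most likely letter of each component, in decreasing order of $\max_yq_i(y)-q_i(x)$.

### B. Main Results: Dependent Components

From now on, the components are only assumed to be independent conditionally on some variable $V$.

**Theorem 2.** *Suppose each alphabet has at least two letters, and $\mathbb P(X_i=x|V)\ge\eta>0$ almost surely for all $i,x$. Let $R^\circ$ be the function given by Theorem 1 for the product of the marginals of $\mathbf X$. Under $d_f$, for $D\le\eta^3n/2$ and every $P\ge0$,*

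$$R(D,P)=R^\circ(D,P)+H(\mathbf X)-\sum_iH(X_i).$$

*Proof.* See Section III-C. ∎

To reach all distortion levels, let the components be binary and put $Q_i=\mathbb P(X_i=1|V)\in[0,1]$. For $|\theta|<\alpha$, define

$$\epsilon_0=\frac{e^{\alpha-\theta}-1}{e^{2\alpha}-1},\qquad\epsilon_1=\frac{e^{\alpha+\theta}-1}{e^{2\alpha}-1}.$$

These numbers are positive. Their sum is less than $1$ because $(e^{\alpha-\theta}-1)(e^{\alpha+\theta}-1)>0$. Let

$$\varphi_\alpha(q,\theta)=\begin{cases}
(\alpha+\theta)q,&q<\epsilon_0,\\
h(q)+(1-q)\log(1-\epsilon_0)+q\log(1-\epsilon_1),&\epsilon_0\le q\le1-\epsilon_1,\\
(\alpha-\theta)(1-q),&q>1-\epsilon_1.
\end{cases}$$

The following two functions differ only in the order of a maximum and an expectation:

$$\bar R_M(D,P)=\sup_{0\le\beta<\alpha}\Big\{\sum_i\max_{|\theta|\le\beta}\mathbb E\,\varphi_\alpha(Q_i,\theta)-\alpha D-\beta P\Big\},\tag{7}$$

$$\bar R_J(D,P)=\sup_{0\le\beta<\alpha}\Big\{\sum_i\mathbb E\max_{|\theta|\le\beta}\varphi_\alpha(Q_i,\theta)-\alpha D-\beta P\Big\}.\tag{8}$$

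Lemma 2 below shows that the maximum in (8) is attained at $\theta^*(Q_i)$, where

$$\theta^*(q)=[\theta^\circ(q)]_{-\beta}^{\beta},\qquad
\theta^\circ(q)=\log\frac{\sqrt{1+4q(1-q)(e^{2\alpha}-1)}-1+2q}{2qe^\alpha},\tag{9}$$

and $\theta^\circ(0)=\alpha$.

**Theorem 3.** *Let the components be binary and independent given $V$. Let $R_M$ and $R_J$ be the RDP functions under $d_M$ and $d_J$. For all $D,P\ge0$ and $\star\in\{M,J\}$,*

$$\bar R_\star(D,P)\le R_\star(D,P)\le\bar R_\star(D,P)+I(\mathbf X;V).$$

*Proof.* See Section III-D. ∎

The gap does not depend on $(D,P)$, and it vanishes for constant $V$, which is the setting of [3]. The upper bound is attained at $D=0$, since $\varphi_\alpha(q,\theta)\le h(q)$. The proof also solves the pair of stationarity equations left implicit in [3, Theorem 2].

**Corollary 1.** *Consider a Bernoulli$(q)$ component with $0<q\le1/2$ under total variation, and let $0\le\beta<\alpha$. Evaluate $\epsilon_0,\epsilon_1$ at $\theta=\beta$, and put $r=(q-\epsilon_0)/(1-\epsilon_0-\epsilon_1)$. The levels in Lemma 1 are*

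$$(d,p)=\begin{cases}
(q,\ q),&q\le\epsilon_0,\\[2pt]
\big((1-r)\epsilon_0+r\epsilon_1,\ q-r\big),&\epsilon_0<q<\frac{\epsilon_0}{\epsilon_0+\epsilon_1},\\[2pt]
\Big(\frac{\sqrt{1+4q(1-q)(e^{2\alpha}-1)}-1}{e^{2\alpha}-1},\ 0\Big),&\text{otherwise.}
\end{cases}$$

*Proof.* We have $\beta|\mathbb E(X-Y)|\ge\theta^*(q)\mathbb E(X-Y)$. By Lemma 2, the law given there for $\theta=\theta^*(q)$ therefore minimizes the objective of Lemma 1. Its distortion and perception are as displayed. ∎

The first case shows that a component can be discarded even when $\beta>0$. This case should be added to the description of $\mathcal C$ in [3], where every component has $p_i<q_i$. Also, at $\beta=0$ the corollary gives $d_i(1-2q_i)/(1-2d_i)$ as the summand of $T(D)$.

For finite $V$, the function $\bar R_J$ equals the conditional RDP function

$$R_{|V}(D,P)=\min\{I(\mathbf X;\mathbf Y|V):\ \mathbb E\Delta\le D,\ \mathbb E\,d_J(P_{\mathbf X|V},P_{\mathbf Y|V})\le P\}.$$

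Indeed, its Lagrangian separates over the values of $V$, and the constant-$V$ case of Section III-D evaluates each term. One might expect $R_{|V}\le R_J$ on every alphabet, as in classical rate-distortion theory. This is false.

**Proposition 1.** *There are constants $\delta,p,\gamma>0$ and a ternary source, i.i.d. given a binary $V$, such that for every $n$,*

$$R_J(n\delta,np)\le\log2\qquad\text{and}\qquad R_{|V}(n\delta,np)\ge\gamma n.$$

*Proof.* Let $a=(8,7,0)/15$, $b=(6,6,3)/15$ and $c=(9,6,0)/15$. Let $V$ be uniform on $\{1,2\}$, and let the source letters have law $a$ if $V=1$ and law $b$ if $V=2$. Take $\delta=246/450$ and $p=1/10$.

Given $V$, draw $\mathbf Y$ i.i.d. and independently of $\mathbf X$, from $c$ if $V=1$ and from $a$ if $V=2$. Then $I(\mathbf X;\mathbf Y)\le\log2$. Since $\langle a,c\rangle+\langle b,a\rangle=204/225$, the distortion is $n\delta$. Matching $a$ with $a$ and $c$ with $b$ gives $d_J\le n/10$.

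By conditional independence and convexity, $R_{|V}(n\delta,np)\ge n\gamma$, where $\gamma$ is its value for $n=1$. Suppose $\gamma=0$. Then there are laws $r_1,r_2$, at total variation distances $p_1,p_2$ from $a,b$, with $p_1+p_2\le1/5$ and $\langle a,r_1\rangle+\langle b,r_2\rangle\ge204/225$. But mass can be removed only from the support of a law, so

$$\langle a,r_1\rangle+\langle b,r_2\rangle\le\frac{113}{225}+\frac{p_1}{15}+\frac{81}{225}+\frac{p_2}5\le\frac{203}{225},$$

a contradiction. ∎

## III. Proofs of the Main Results

### A. Proof of Lemma 1

*Solving (2).* Fix a letter $x$. The map

$$z(u)=(1+u)\Big(\frac1u-\frac\kappa{q_x}\Big)$$

is a decreasing bijection from $(0,\infty)$ onto $\mathbb R$. It satisfies $z(s_x)=1$, where $\kappa s_x(1+s_x)=q_x$. Denote its inverse by $u(z)$. Relation (2) says that $z=r_x/q_x$ minimizes

$$f_\beta(z)+\int_1^z\log\frac{1+\ell}{1+u(\zeta)}\,d\zeta .$$

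The integrand increases strictly from $-\infty$ to $\log(1+\ell)>0$. The objective is thus closed, strictly convex and coercive. It has a unique minimizer, which is nonnegative.

The solution has three properties.

- *$u_x$ lies between $s_x$ and $\ell$.* If $u_x>s_x$, then $z<1$. The subgradients there are nonpositive, so $u_x\le\ell$. The case $u_x<s_x$ is symmetric.
- *$u_x$ is nondecreasing in $\ell$, so $r_x$ is nonincreasing.* Otherwise an increase of $\ell$ would increase $z$ and strictly decrease the subgradient in (2), contrary to convexity.
- *$u_x$ is continuous in $(\kappa,\ell)$.* This follows from the first property, uniqueness, and the closed graph of $\partial f_\beta$.

*Solving (3).* Fix $\kappa$. At $\ell=\min_xs_x$ we have $r_x\ge q_x$ for all $x$, and at $\ell=\max_xs_x$ we have $r_x\le q_x$ for all $x$. Hence some $\ell$ between these values gives $\sum_xr_x=1$.

By monotonicity, all $\ell>0$ with $\sum_xr_x=1$ give the same vector $r$, and hence the same vector $u$. Its entries lie in $[\min_xs_x,\max_xs_x]$, which is (4). Uniqueness and compactness show that this vector is continuous in $\kappa$. Every $s_x$ tends to $\infty$ as $\kappa\to0$ and to $0$ as $\kappa\to\infty$. Thus some $\kappa$ gives $\sum_xu_x=t$.

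*The joint law.* By (3), each $B(\cdot|y)$ is a distribution. Put $w_y=r_y/(1+u_y)=q_y/u_y-\kappa$. Then $\sum_yw_yu_y=1-\kappa t$, and so $\sum_yw_y=\kappa t$. Consequently

$$\sum_yr_yB(x|y)=u_x(\kappa+w_x)=q_x,\qquad d=\sum_yw_y\frac{t-u_y}t=\kappa(1+t)-t^{-1}.$$

*Optimality.* Consider any joint law with $X\sim q$ and $Y\sim r'$. Note that

$$t^{-1}+\mathbb 1\{x=y\}=\frac{e^{-\alpha\mathbb 1\{x\ne y\}}}{1-e^{-\alpha}}.$$

Gibbs' inequality $H(X|Y)\le-\mathbb E\log B(X|Y)$ therefore gives

$$I(X;Y)+\alpha\mathbb P(X\ne Y)\ge H(q)+\sum_xq_x\log u_x-\sum_yr'_y\log(1+u_y)-\log(1-e^{-\alpha}).\tag{10}$$

Since $r$ and $r'$ have the same total mass, the subgradient relation in (2) gives

$$\beta D_f(r'\|q)\ge\beta D_f(r\|q)+\sum_y(r'_y-r_y)\log(1+u_y).\tag{11}$$

The sum of the two right sides is finite and does not depend on $r'$. Both inequalities are equalities for (5), which proves optimality and (6).

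Any minimizer must give equality in (10). Its backward channel is then $B$, so $Br'=q=Br$. The matrix $B$ is invertible, being $\mathrm{Id}+t^{-1}\mathbf 1\mathbf 1^{\mathsf T}$ multiplied on each side by a positive diagonal matrix. Hence $r'=r$. ∎

### B. Proof of Theorem 1

We begin with the reduction used in [3, Theorem 1]. Independence gives $I(\mathbf X;\mathbf Y)\ge\sum_iI(X_i;Y_i)$. A product channel attains equality and has a product output. For every perception measure in the theorem, it follows that

$$R(D,P)=\min\Big\{\sum_iI(X_i;Y_i):\ \sum_i\mathbb P(X_i\ne Y_i)\le D,\ \sum_iD_f(P_{Y_i}\|q_i)\le P\Big\}.\tag{12}$$

This is a convex problem in the laws $\pi_i$ of the pairs $(X_i,Y_i)$. The minimum is attained by compactness and lower semicontinuity. It is zero exactly when independent pairs are feasible, that is, on $\mathcal B$. At $D=0$ it equals $H(\mathbf X)$.

Let $D>0$ and $(D,P)\notin\mathcal B$, and take an optimal family $(\pi_i)$. If $P>0$, the choice $\mathbf Y=\mathbf X$ satisfies both constraints strictly. There are therefore multipliers $\alpha,\beta\ge0$, satisfying complementary slackness, for which each $\pi_i$ minimizes the objective of Lemma 1. (If $f(0)=\infty$, apply the multiplier theorem to the laws of finite divergence. These are dense, so the conclusion extends to all laws when $\beta=0$.) If $P=0$, apply the theorem to the distortion constraint on the set where $P_{Y_i}=q_i$ for all $i$. This gives the same conclusion with $\beta=\infty$.

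If $\alpha=0$, an independent copy of the source makes the Lagrangian zero, which forces $R(D,P)=0$. So $\alpha>0$. The distortion constraint is then tight, and Lemma 1 gives $\pi_i=\pi_i^{\alpha,\beta}$.

Without the perception constraint, the minimum in (12) is positive exactly when $D<D_0$. For $0<D<D_0$, the same argument shows that its unique optimizer is $(\pi_i^{\alpha,0})$, with $\sum_id_i(\alpha,0)=D$. Thus $T$ is well defined. This optimizer is feasible for (12) exactly when $P\ge T(D)$, which proves part 1.

On $\mathcal C$, the multiplier $\beta$ cannot vanish. If it did, the optimal family would also solve the problem without the perception constraint, at positive rate, and $(D,P)$ would lie in $\mathcal A$. Hence both constraints are tight. Finally, any minimizer of a Lagrangian that meets both constraints with equality is optimal for (12). This proves part 3. ∎

### C. Proof of Theorem 2

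For every feasible $\mathbf Y$, (12) gives

$$I(\mathbf X;\mathbf Y)\ge H(\mathbf X)-\sum_iH(X_i|Y_i)\ge H(\mathbf X)-\sum_iH(X_i)+R^\circ(D,P).\tag{13}$$

Equality is clear at $D=0$, so let $0<D\le\eta^3n/2$. Since $D_0\ge\eta n$, Theorem 1 provides an optimal family $(\pi_i^{\alpha,\beta})$ for $R^\circ$ with total distortion $D$.

We first show that $t\ge\eta^{-2}$. In each component, (4) gives $u_{\min}\ge\eta u_{\max}$. Together with $t-u_{\max}\ge u_{\min}$, this yields $t-u_{\max}\ge\eta t/(1+\eta)$. For every $y$, therefore,

$$1-B(y|y)=\frac{t-u_y}{t(1+u_y)}\ge\frac\eta{(1+\eta)(1+t)}.$$

If $t<\eta^{-2}$, every $d_i$ would exceed $\eta^3/[(1+\eta)(1+\eta^2)]$. As $\eta\le1/2$, this is larger than $\eta^3/2$, a contradiction.

Next, let $\mu$ be a distribution on the $m$ letters of a component, with every $\mu_x\ge\eta$. Substitution in (5) shows that

$$(B^{-1}\mu)_x=(1+u_x)\Big(\frac{\mu_x}{u_x}-\frac1{t+m}\sum_y\frac{\mu_y}{u_y}\Big).$$

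The second factor is at least $\eta/u_{\max}-1/(tu_{\min})$, which is nonnegative. Since $B$ preserves total mass, $B^{-1}\mu$ is a distribution.

Draw $V$, and then draw the $Y_i$ independently with laws $B_i^{-1}P_{X_i|V}$. Pass $\mathbf Y$ through the product channel $\prod_iB_i$, which does not depend on $V$. The output has law $P_{\mathbf X}$, and we call it $\mathbf X$. Each $Y_i$ has law $B_i^{-1}P_{X_i}$, so $(X_i,Y_i)\sim\pi_i^{\alpha,\beta}$. Both constraints hold, and both inequalities in (13) are equalities. ∎

### D. Proof of Theorem 3

The first lemma solves a binary problem with asymmetric costs, using the classical dual bound [16].

**Lemma 2.** *Let $X\sim\mathrm{Bern}(q)$ with $q\in[0,1]$, and let $|\theta|<\alpha$. Then*

$$\min_{P_{Y|X}}\big\{I(X;Y)+\alpha\mathbb P(X\ne Y)+\theta\,\mathbb E(X-Y)\big\}=\varphi_\alpha(q,\theta).$$

*The minimum is attained by a law with*

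$$\mathbb EY=r(q,\theta):=\Big[\frac{q-\epsilon_0}{1-\epsilon_0-\epsilon_1}\Big]_0^1 .$$

*For $0\le\beta<\alpha$, the function $\theta^*$ in (9) has the following properties.*

1. *$\theta^*(q)\,\big(q-r(q,\theta^*(q))\big)=\beta\,\big|q-r(q,\theta^*(q))\big|$.*
2. *$\theta^*(q)$ maximizes $\varphi_\alpha(q,\cdot)$ on $[-\beta,\beta]$.*
3. *$\theta^*$ is continuous and nonincreasing, and $\theta^*(q)+\log\frac q{1-q}$ is nondecreasing on $(0,1)$.*

*Proof.* Put $c(x,y)=\alpha\mathbb 1\{x\ne y\}+\theta(x-y)$. Suppose $\lambda_0,\lambda_1\ge0$ satisfy $\sum_x\lambda_xe^{-c(x,y)}\le1$ for both $y$. Gibbs' inequality then bounds the objective below by $h(q)+\mathbb E\log\lambda_X$.

For $\epsilon_0\le q\le1-\epsilon_1$, take $\lambda_x=1-\epsilon_x$. Then $\lambda_xe^{-c(x,y)}$ is a channel from $y$ to $x$ that flips $y$ with probability $\epsilon_y$. The input $\mathrm{Bern}(r(q,\theta))$ produces the output $\mathrm{Bern}(q)$ and attains the bound.

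For $q<\epsilon_0$, take $\lambda_0=1-q$ and $\lambda_1=qe^{\alpha+\theta}$. The sum for $y=0$ is $1$. The sum for $y=1$ increases with $q$ and equals $1$ at $q=\epsilon_0$. The bound is $(\alpha+\theta)q$, and $Y=0$ attains it. The case $q>1-\epsilon_1$ is symmetric.

The function $\tau(\theta)=\epsilon_0/(\epsilon_0+\epsilon_1)$ decreases from $1$ to $0$ on $[-\alpha,\alpha]$. Solving a quadratic equation in $e^\theta$ shows that its inverse is $\theta^\circ$. The difference $q-r(q,\theta)$ is nonnegative when $q\le\tau(\theta)$ and nonpositive when $q\ge\tau(\theta)$. This gives property 1.

For property 2, use the channel that is optimal at $\theta^*(q)$ as a candidate at any $|\theta|\le\beta$, and apply property 1.

Finally, at $q=\tau(\theta)$,

$$\theta+\log\frac q{1-q}=\log\frac{e^\alpha-e^\theta}{e^{\alpha+\theta}-1}.$$

The right side decreases in $\theta$, so $\theta^\circ(q)+\log\frac q{1-q}$ increases in $q$. Thus $\theta^*(q)+\log\frac q{1-q}$ is the median of three increasing functions, and property 3 follows. ∎

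The second lemma limits what can be gained by coupling the hidden variable to a copy of the source in the wrong way.

**Lemma 3.** *Let $\mathbf Z\sim P_{\mathbf X}$ have an arbitrary joint law with $V$. Then*

$$\sum_i\mathbb E\big[\theta^*(Q_i)(Q_i-Z_i)\big]\le I(V;\mathbf Z).$$

*Proof.* Let $\Theta(q)=\int_0^q\theta^*(s)\,ds$. By property 3, $\Theta$ is concave and $\Theta-h$ is convex on $[0,1]$.

Draw $V'$ from the posterior $P_{V|\mathbf X}(\cdot|\mathbf Z)$, so that $V-\mathbf Z-V'$ is a Markov chain and $(V',\mathbf Z)$ has the law of $(V,\mathbf X)$. Put

$$Q_i'=\mathbb P(Z_i=1|V'),\qquad C_i=\mathbb P(Z_i=1|V,V').$$

Then $Q_i'$ has the same law as $Q_i$, and $\mathbb E[C_i|V']=Q_i'$. Hence

$$\begin{aligned}
\mathbb E[\theta^*(Q_i)(Q_i-Z_i)]&=\mathbb E[\theta^*(Q_i)(Q_i-C_i)]\\
&\le\mathbb E\Theta(Q_i)-\mathbb E\Theta(C_i)\\
&=\mathbb E\Theta(Q_i')-\mathbb E\Theta(C_i)\\
&\le\mathbb Eh(Q_i')-\mathbb Eh(C_i)=I(Z_i;V|V').
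\end{aligned}$$

The first inequality is the tangent bound for the concave function $\Theta$. The second is Jensen's inequality for $\Theta-h$, conditionally on $V'$.

Because the $Z_i$ are independent given $V'$,

$$\sum_iI(Z_i;V|V')\le I(\mathbf Z;V|V')\le I(\mathbf Z,V';V)=I(\mathbf Z;V).\qquad∎$$

We now prove the theorem. For $\star\in\{M,J\}$, let $F_\star(\alpha,\beta)$ be the minimum over channels of

$$L_\star=I(\mathbf X;\mathbf Y)+\alpha\mathbb E\Delta(\mathbf X,\mathbf Y)+\beta d_\star(P_{\mathbf X},P_{\mathbf Y}).$$

Each term is convex and continuous on the compact set of channels. The minimax theorem gives

$$R_\star(D,P)=\sup_{\alpha,\beta\ge0}\{F_\star(\alpha,\beta)-\alpha D-\beta P\}.\tag{14}$$

Any $\mathbf Y$ can be post-processed through an optimal coupling with the source law, coordinate by coordinate if $\star=M$. This makes the perception zero, does not increase the rate, and adds at most $d_\star$ to the distortion. So $F_\star(\alpha,\beta)=F_\star(\alpha,\alpha)$ for $\beta\ge\alpha$. Since $F_\star$ is Lipschitz, the supremum in (14) may be restricted to $0\le\beta<\alpha$.

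Fix such a pair, and denote the sums over $i$ in (7) and (8) by $\bar F_M$ and $\bar F_J$. It remains to show that

$$\bar F_\star\le F_\star\le\bar F_\star+I(\mathbf X;V).$$

*Lower bounds.* Given a channel, let $V-\mathbf X-\mathbf Y$ be a Markov chain. Conditional independence gives

$$I(\mathbf X;\mathbf Y)=I(V;\mathbf Y)+I(\mathbf X;\mathbf Y|V)\ge I(V;\mathbf Y)+\sum_iI(X_i;Y_i|V).\tag{15}$$

For any constants $|\theta_i|\le\beta$, we have $\beta d_M\ge\sum_i\theta_i\mathbb E(X_i-Y_i)$. Applying Lemma 2 conditionally on $V$ yields $L_M\ge\sum_i\mathbb E\varphi_\alpha(Q_i,\theta_i)$. Maximizing over the $\theta_i$ gives $F_M\ge\bar F_M$.

For $d_J$, generate $\mathbf Z\sim P_{\mathbf X}$ from $\mathbf Y$ through an optimal coupling, so that $V-\mathbf Y-\mathbf Z$ is a Markov chain. Since $|\theta^*|\le\beta$ and $\mathbb E[X_i|V]=Q_i$,

$$\begin{aligned}
\beta d_J&\ge\sum_i\mathbb E[\theta^*(Q_i)(Z_i-Y_i)]\\
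&=\sum_i\mathbb E[\theta^*(Q_i)(X_i-Y_i)]-\sum_i\mathbb E[\theta^*(Q_i)(Q_i-Z_i)].
\end{aligned}$$

Combining this with (15) and Lemmas 2 and 3, we obtain

$$L_J\ge\bar F_J+I(V;\mathbf Y)-I(V;\mathbf Z)\ge\bar F_J,$$

where the last step is data processing.

*Upper bounds.* Given $V$, pass the $X_i$ independently through the optimal channels of Lemma 2 for $(Q_i,\theta_i)$, with $\theta_i$ chosen below. Averaging over $V$ defines a joint law of $(\mathbf X,\mathbf Y)$ with

$$I(\mathbf X;\mathbf Y)\le I(\mathbf X;V)+\sum_iI(X_i;Y_i|V).$$

It suffices to choose $|\theta_i|\le\beta$ so that

$$\beta d_\star\le\sum_i\mathbb E\big[\theta_i\,(Q_i-r(Q_i,\theta_i))\big],\tag{16}$$

with the $\theta_i$ constant if $\star=M$. Indeed, Lemma 2 then gives

$$L_\star\le I(\mathbf X;V)+\sum_i\mathbb E\varphi_\alpha(Q_i,\theta_i)\le I(\mathbf X;V)+\bar F_\star.$$

For $d_J$, take $\theta_i=\theta^*(Q_i)$. Coupling the two conditional product laws given $V$ shows that $d_J\le\sum_i\mathbb E|Q_i-r(Q_i,\theta_i)|$. Property 1 gives (16).

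For $d_M$, consider the continuous function $m_i(\theta)=\mathbb E[Q_i-r(Q_i,\theta)]$. Take $\theta_i=\beta$ if $m_i(\beta)\ge0$. Otherwise, take $\theta_i=-\beta$ if $m_i(-\beta)\le0$. In the remaining case, take a zero of $m_i$ in $(-\beta,\beta)$. In every case $\beta|m_i(\theta_i)|=\theta_im_i(\theta_i)$, which gives (16). ∎

## IV. Rate-Distortion-Perception Function for Graphs

A graph on $N$ labelled vertices is a binary vector of length $n=\binom N2$. The aim in [3] of constraining its law was to preserve statistics such as degrees and motif counts. The joint measure does this directly. If $d_J\le np$, the reconstruction can be coupled with a copy of the source so that, on average, they differ in at most a fraction $p$ of the vertex pairs. The injective homomorphism densities of a motif with $e$ edges then differ by at most $ep$ in expectation.

### A. Graphon and Stochastic Block Models

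Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable, and let $\xi_1,\dots,\xi_N$ be hidden independent uniform variables. Given these, the graph $G$ contains each edge $\{i,j\}$ independently with probability $W(\xi_i,\xi_j)$. Step functions give stochastic block models. Define

$$\rho_M(\delta,p)=\sup_{0\le\beta<\alpha}\Big\{\max_{|\theta|\le\beta}\iint\varphi_\alpha(W,\theta)-\alpha\delta-\beta p\Big\},$$

$$\rho_J(\delta,p)=\sup_{0\le\beta<\alpha}\Big\{\iint\varphi_\alpha\big(W,\theta^*(W)\big)-\alpha\delta-\beta p\Big\}.$$

**Corollary 2.** *For every fixed $W$ and $\star\in\{M,J\}$, uniformly in $\delta,p\ge0$,*

$$R_\star(n\delta,np)=n\rho_\star(\delta,p)+o(n).$$

*For a block model with $k$ communities, the error lies in $[0,N\log k]$, even if the parameters depend on $N$.*

*Proof.* Apply Theorem 3 with $V=(\xi_1,\dots,\xi_N)$. The error lies in $[0,I(G;V)]$. In a block model, $G$ depends on $V$ only through the community labels, so $I(G;V)\le N\log k$.

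For general $W$ we use a standard entropy estimate (see [17]). Let $W_k$ be the average of $W$ over the cells of a $k\times k$ dyadic grid. Conditioning on the intervals containing the $\xi_i$ gives $H(G)\le N\log k+n\iint h(W_k)$, whereas $H(G|V)=n\iint h(W)$. Since $W_k\to W$ almost everywhere, letting $N\to\infty$ and then $k\to\infty$ shows that $I(G;V)=o(n)$. ∎

If $0<\eta\le W\le1-\eta$, Theorem 2 also gives $R_M$ exactly in terms of $H(G)$, for every $N$ and every $\delta\le\eta^3/2$.

The two measures give the same function for independent edges, but hidden communities separate them at first order. Take two equally likely communities, with edge probability $1-a$ within them and $a$ between them, where $0<a<1/2$. The function $\varphi_\alpha(q,\cdot)$ is concave by Lemma 2, and $\varphi_\alpha(1-q,\theta)=\varphi_\alpha(q,-\theta)$. The maximum in $\rho_M$ is therefore attained at $\theta=0$, so $\rho_M$ is the ordinary rate-distortion function of $\mathrm{Bern}(a)$ for every $p$. In contrast, $\rho_J$ is the RDP function of $\mathrm{Bern}(a)$. For $a\le\delta<2a(1-a)$, preserving all edge marginals thus costs $O(N)$ nats, while preserving the law of the graph costs order $N^2$.

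## V. Conclusion

We have solved the Hamming RDP problem for independent components on finite alphabets under marginal $f$-divergences. For mixtures of such sources with probabilities bounded below, the solution extends exactly to small distortions. For Bernoulli mixtures, we have determined the function everywhere to within $I(\mathbf X;V)$, under marginal total variation and under the joint transport distance. Nonbinary mixtures under the joint distance remain open, and Proposition 1 shows that their function need not be close to the conditional one.

## References

[1] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. ICML*, 2019, pp. 675–685.

[2] L. Theis and A. B. Wagner, "A coding theorem for the rate-distortion-perception function," arXiv:2104.13662, 2021.

[3] P. K. Vippathalla, M.-A. Badiu, and J. P. Coon, "Rate-distortion-perception function of Bernoulli vector sources," arXiv:2501.12348, 2025.

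[4] J. Qian, S. Salehkalaibar, J. Chen, A. Khisti, W. Yu, W. Shi, Y. Ge, and W. Tong, "Rate-distortion-perception tradeoff for Gaussian vector sources," arXiv:2406.18008, 2024.

[5] V. Erokhin, "ε-entropy of a discrete random variable," *Theory Probab. Appl.*, vol. 3, no. 1, pp. 97–100, 1958.

[6] D. Freirich, N. Weinberger, and R. Meir, "Characterization of the distortion-perception tradeoff for finite channels with arbitrary metrics," arXiv:2402.02265, 2024.

[7] G. Serra, P. A. Stavrou, and M. Kountouris, "Alternating minimization schemes for computing rate-distortion-perception functions with f-divergence perception constraints," *IEEE Trans. Inf. Theory*, vol. 71, no. 11, pp. 9100–9115, 2025.

[8] C. Chen, X. Niu, W. Ye, H. Wu, and B. Bai, "Computation and critical transitions of rate-distortion-perception functions with Wasserstein barycenter," arXiv:2404.04681, 2024.

[9] J. Chen and A. Khisti, "An overview of rate-distortion-perception theory," arXiv:2609.15580, 2026.

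[10] P. A. Stavrou, G. Serra, and M. Kountouris, "Rate-distortion-perception theory: Redefining the fundamental limits of information representation," arXiv:2607.17232, 2026.

[11] R. M. Gray, "Rate distortion functions for finite-state finite-alphabet Markov sources," *IEEE Trans. Inf. Theory*, vol. 17, no. 2, 1971.

[12] R. M. Gray, "A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, pp. 480–489, 1973.

[13] M. W. Wafula, P. K. Vippathalla, J. Coon, and M.-A. Badiu, "Rate-distortion function of the stochastic block model," arXiv:2309.14464, 2023.

[14] X. Niu, D. Gündüz, B. Bai, and W. Han, "Conditional rate-distortion-perception trade-off," arXiv:2305.09318, 2023.

[15] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," in *Proc. AISTATS*, 2019.

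[16] T. Berger, *Rate Distortion Theory: A Mathematical Basis for Data Compression*. Prentice-Hall, 1971.

[17] S. Janson, *Graphons, Cut Norm and Distance, Couplings and Rearrangements*. NYJM Monographs, vol. 4, 2013.
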